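# Robust location transportation problems with random costs and many customers per source

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage robust location transportation problem, $m$ sources are stocked before the demands of $n$ customers are known, and the worst transportation cost is the value of a nonconvex recourse problem. Algorithms for this problem are often tested on random costs, and we ask what the recourse value is on such instances. We assume that $n/m\to\infty$, that demands lie between two positive constants, and that supplies and capacities are $O(n/m)$. The costs are independent and either exponential with mean one, or uniform on $[0,1]$ with $m\to\infty$. For any uncertainty set chosen independently of the costs, we prove that the cost matrix can be replaced by one random number per customer. The relative error vanishes in probability, uniformly over the supplies. For a budget of uncertainty and equal deviations, we obtain a closed formula and a sharp sufficient condition for its concavity in the budget. For a budget and integer deviations, we obtain an approximation scheme for the whole problem, which succeeds with high probability without reading the transportation costs.

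*Keywords:* Robust optimization; Location transportation problem; Budget of uncertainty; Probabilistic analysis

## 1. Introduction

Robust optimization protects a decision against all the realizations of the data in a given uncertainty set. In the 2-stage setting of Ben-Tal et al. [5], some decisions are postponed until the data are known. Evaluating a first stage decision then requires solving a max–min problem, called the recourse problem. A common uncertainty set is that of Bertsimas and Sim [6], where a budget $\Gamma$ limits the number of parameters which deviate from their nominal values.

Atamtürk and Zhang [4] studied this setting for network problems with uncertain demands. For the location transportation problem, Gabrel et al. [9] gave a mixed integer formulation of the recourse problem and used it in a cutting plane algorithm. Later work includes column-and-constraint generation [12], tractable conservative approximations [3] and, for metric costs, approximation guarantees [8].

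The tests of the recourse problem in [9] use random costs and equal supplies, and lead to two observations. First, the optimal value is a concave function of $\Gamma$, which the authors attribute to the model. Second, the linear relaxation overestimates this value by at most 13%. It is natural to ask what function is being computed in such tests, and whether the observations survive when the supplies are unequal, as they generally are after optimizing the first stage.

Much is known about random costs when there is no adversary. Aldous [1] found the limit of the random assignment problem, and Wästlund [11] gave exact formulas for the expected cost of random flow problems with prescribed vertex capacities. In the recourse problem, however, the demands are selected after the costs have been drawn, among exponentially many scenarios. El Housni and Goyal [7] analyzed random 2-stage robust covering problems, with the different aim of comparing affine and optimal policies. We know of no earlier determination of the robust transportation cost on random instances.

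In this paper, we determine this cost when there are many customers per source. Let $\psi_y(x)$ be the level reached when a quantity $x$ is spread as evenly as possible over sources with supplies $y_1,\dots,y_m$. Under the assumptions listed in the abstract, the recourse value for an uncertainty set $\mathcal U$ is

$$(1+o(1))\max_{\beta\in\mathcal U}\int_0^\infty\psi_y\Big(\sum_{j:\,E_j>s}\beta_j\Big)\,ds,$$

where $E_1,\dots,E_n$ are independent exponential variables with mean one. For the budgeted model, and under the same assumptions, this has the following consequences.

- With equal supplies, the value is asymptotically concave in $\Gamma$.
- If every deviation is $p$ times the mean nominal demand, the limit has a closed form. It is concave as long as a fraction $p/(1+p)$ of the stocked sources is not exhausted by the even spreading, and this fraction cannot be lowered. With two supply levels, the gap of the relaxation of [9] can exceed any constant.
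- With integer deviations, the whole problem, fixed costs included, has a polynomial time approximation scheme that succeeds with high probability.
- With equal deviations and no fixed costs, a single scenario asymptotically determines the robust optimum.

In Section 2, we present the problem and a scalar model of it. In Section 3, we prove that their values are close. The consequences are derived in Section 4.

## 2. Robust location transportation problem with random costs

Source $i$ holds a supply $y_i\ge0$, customer $j$ has a demand $\beta_j$, and $\mu_{ij}\ge 0$ is the unit cost from $i$ to $j$. The transportation cost is

$$c(y,\beta)=\min\Big\{\sum_{i,j}\mu_{ij}t_{ij}:\ \sum_jt_{ij}\le y_i,\ \ \sum_it_{ij}\ge\beta_j,\ \ t_{ij}\ge0\Big\}.$$

The demands belong to a nonempty compact set $\mathcal U\subseteq[a,b]^n$, with $0<a\le b$. We call $y$ *admissible* if $\sum_iy_i\ge\sum_j\beta_j$ for all $\beta\in\mathcal U$. By duality, the recourse value of an admissible $y$ is

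$$R(y)=\max_{\beta\in\mathcal U}c(y,\beta)=\max_{\beta\in\mathcal U,\ u\ge0}\Big\{\sum_j\beta_jV_j(u)-y\cdot u\Big\},\qquad V_j(u)=\min_i(u_i+\mu_{ij}).\tag{1}$$

The model of [9] has nominal demands $\bar\beta_j$, deviations $\hat\beta_j\ge0$ and a budget $\Gamma\in\{0,\dots,n\}$. Its uncertainty set is

$$\mathcal U(\Gamma)=\Big\{\beta:\ \beta_j=\bar\beta_j+\hat\beta_jz_j,\ \ z\in[0,1]^n,\ \ \sum_jz_j\le\Gamma\Big\}.$$

We assume $a\le\bar\beta_j\le\bar\beta_j+\hat\beta_j\le b$, write $R(y,\Gamma)$ for the recourse value, and set $B=\sum_j(\bar\beta_j+\hat\beta_j)$. Given fixed costs $f_i\ge0$, unit costs $d_i\ge0$ and capacities $C_i$ with $\sum_iC_i\ge B$, the robust location transportation problem is

$$T(\Gamma)=\min\Big\{f\cdot r+d\cdot y+R(y,\Gamma):\ 0\le y_i\le C_ir_i,\ \ \sum_iy_i\ge B,\ \ r\in\{0,1\}^m\Big\}.$$

**Remark 1.** For arbitrary costs, the model does not imply concavity in $\Gamma$. Let $0=R_0<R_1<\dots<R_n$. Choose $\hat\beta_1>\dots>\hat\beta_n>0$ such that the ratios $(R_j-R_{j-1})/\hat\beta_j$ increase. Let source $j$ hold $\hat\beta_j$ units and charge the $j$th ratio to every customer, and add a source of zero cost holding $\sum_j\bar\beta_j$. The cost then depends only on the total demand, and $R(y,\Gamma)=R_\Gamma$ for all $\Gamma$.

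Unless stated otherwise, the $\mu_{ij}$ are now independent exponential variables with mean one. The set $\mathcal U$ is deterministic. Random demand data that are independent of the costs are covered by conditioning.

### 2.1. The scalar model

For a price vector $u$, let $\Phi_u(t)=\sum_i(t-u_i)^+$. Then $\Pr(V_j(u)>t)=e^{-\Phi_u(t)}$. This law of a minimum of shifted exponentials also underlies the exponomial choice model [2]. For $s>0$, the solution $t$ of $\Phi_u(t)=s$ is

$$H_u(s)=\min_{\emptyset\ne A\subseteq\{1,\dots,m\}}\frac{s+\sum_{i\in A}u_i}{|A|}.\tag{2}$$

Let $E_1,\dots,E_n$ be independent exponential variables with mean one, which may depend on the costs. The *scalar model* replaces $V_j(u)$ in (1) by $W_j(u)=H_u(E_j)$.

Operations between a vector and a number are taken coordinatewise. Almost surely, both $Z=V$ and $Z=W$ have the following properties.

**(P1)** $Z_j$ is nondecreasing, $Z_j(u+t)=Z_j(u)+t$ and $Z_j(u)\ge\min_iu_i$. Hence $Z_j(\max\{u,t\})\ge\max\{Z_j(u),t\}$.

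**(P2)** The event $Z_j(u)\le t$ depends on $(u,t)$ only through the vector $(t-u)^+$, and grows with this vector. Its probability is $1-e^{-\Phi_u(t)}$. The functions $Z_1,\dots,Z_n$ are independent.

Indeed, $V_j(u)\le t$ means that $\mu_{ij}\le(t-u_i)^+$ for some $i$, and $W_j(u)\le t$ means that $E_j\le\Phi_u(t)$. These properties remain valid if some, but not all, prices are $+\infty$.

By (P1) and admissibility, subtracting $\min_iu_i$ from all prices does not decrease the objective of either model. An *optimal pair* for $y$ will mean a maximizer $(\beta,u)$ with $\min_iu_i=0$.

In the scalar model, the prices can be eliminated. Let $Y=\sum_iy_i$. For $0\le x\le Y$, define

$$\psi_y(x)=\min\Big\{h\ge0:\sum_i\min\{y_i,h\}\ge x\Big\}=\max_{A\ne\emptyset}\frac{x-\sum_{i\notin A}y_i}{|A|}.\tag{3}$$

The two expressions agree because $\sum_i\min\{y_i,h\}=\min_A\big(|A|h+\sum_{i\notin A}y_i\big)$. Thus $\psi_y$ is convex and nondecreasing, with $\psi_y(0)=0$. If all $y_i\le\ell$, then $\psi_y\le\ell$, and comparing chords gives

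$$\frac xm\le\psi_y(x)\le\frac{\ell x}{Y},\qquad|\psi_y(x')-\psi_y(x)|\le\frac{\ell\,|x'-x|}{Y-x}\quad(x<Y).\tag{4}$$

Finally, let $G_\beta(s)=\sum_{j:E_j>s}\beta_j$.

**Proposition 1.** *For every admissible $y$ and every $\beta\in\mathcal U$,*

$$\max_{u\ge0}\Big\{\sum_j\beta_jW_j(u)-y\cdot u\Big\}=\int_0^\infty\psi_y(G_\beta(s))\,ds.$$

**Proof.** Let $\min_iu_i=0$ and $A_t=\{i:u_i\le t\}$. Then $\Phi_u$ is a bijection of $[0,\infty)$ with right derivative $|A_t|$. By (3),

$$\sum_j\beta_jW_j(u)-y\cdot u=\int_0^\infty\Big(G_\beta(\Phi_u(t))-\sum_{i\notin A_t}y_i\Big)dt\le\int_0^\infty\psi_y\big(G_\beta(\Phi_u(t))\big)\,|A_t|\,dt.$$

The substitution $s=\Phi_u(t)$ gives the upper bound.

For equality, let $A(s)=\{i:y_i\ge\psi_y(G_\beta(s))\}$. This set is nonempty and attains the maximum in (3) at $x=G_\beta(s)$. It grows with $s$ and eventually contains every source. Let $s_i$ be the first $s\ge0$ with $i\in A(s)$, and put

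$$t(s)=\int_0^s\frac{d\sigma}{|A(\sigma)|},\qquad u_i=t(s_i).$$

Then $\min_iu_i=0$, $A_{t(s)}=A(s)$ and $\Phi_u(t(s))=s$. The inequality above is therefore an equality. □

The value of the scalar model is thus

$$S(y)=\max_{\beta\in\mathcal U}\int_0^\infty\psi_y(G_\beta(s))\,ds.\tag{5}$$

We write $S(y,\Gamma)$ when $\mathcal U=\mathcal U(\Gamma)$.

## 3. Scalar reformulation of the recourse problem

For a fixed $u$, the vectors $V(u)$ and $W(u)$ have the same law. This does not suffice to compare $R$ and $S$, since the optimal prices depend on the costs and on the scenario. We first show that optimality confines most of the values $Z_j(u)$ to a short interval, even when there is no spare supply. We then apply a standard covering and concentration argument on this interval.

Fix $\ell>0$, and let $\mathcal Y$ be the set of admissible vectors in $[0,\ell]^m$. We assume it nonempty, so that $m\ell\ge an$. Fix an integer $q\ge1$ and set

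$$\delta=e^{-q},\qquad\Lambda=\frac{6\ell}{an},\qquad w=6q\Lambda,\qquad\Delta=253\,\frac ba\,q\delta\ell,\qquad\rho=\exp\Big(6qm-\frac{n\delta^2}{24}\Big).$$

**Proposition 2.** *In either model, with probability at least $1-\rho$, every optimal pair $(\beta,u)$ for every $y\in\mathcal Y$ satisfies*

$$\Phi_u\big(H_u(\delta)+5q\Lambda\big)\ge2q.$$

**Proof.** We first show that, with the stated probability, for all $u$, all $\tau$ and all $s\in\{1,e^{-1},\dots,e^{-q}\}$,

$$\Phi_u(\tau)\ge s\quad\Longrightarrow\quad|\{j:Z_j(u)\le\tau\}|\ge ns/6.\tag{6}$$

Rounding $(\tau-u)^+$ down to multiples of $s/(2m)$ loses less than $s/2$ in total. Hence this vector dominates a nonnegative vector made of exactly $m$ such units. There are at most $4^m$ vectors of this kind. For each of them, the number of customers for which the event of (P2) occurs is binomial, with mean $n(1-e^{-s/2})\ge ns/3$. By Chernoff's bound, a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So (6) fails with probability at most $(q+1)4^me^{-n\delta/24}\le\rho$.

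Now let $(\beta,u)$ be optimal for $y$. Replacing $u$ by $\max\{u,t\}$ cannot increase the objective. By (P1),

$$a\sum_j(t-Z_j(u))^+\le\sum_iy_i(t-u_i)^+\le\ell\,\Phi_u(t).$$

With (6), this gives $\Phi_u(t)\ge s(t-\tau)/\Lambda$ whenever $t>\tau$ and $\Phi_u(\tau)\ge s$.

Start from $\tau=H_u(\delta)$ and $s=e^{-q}$. Each step of length $3\Lambda$ multiplies the lower bound by at least $e$. After $q$ steps we have $\Phi_u\ge1$, and a last step of length $2q\Lambda$ gives the result. □

The next proposition transfers a solution from one model to the other.

**Proposition 3.** *With probability at least $1-8\rho$, the following holds for both $(Z,Z')=(V,W)$ and $(Z,Z')=(W,V)$. If $(\beta,u)$ is an optimal pair in model $Z$ for some $y\in\mathcal Y$, then there exist $\beta'\in\mathcal U$ and $u'\ge0$ such that, for all $y'\in\mathcal Y$,*

$$\sum_j\beta'_j\min\{Z'_j(u'),w\}-y'\cdot u'\ \ge\ \sum_j\beta_jZ_j(u)-y'\cdot u-\Delta.\tag{7}$$

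**Proof.** *A finite family of prices.* Let $\eta=\delta\Lambda$. Let $\mathcal N$ be the set of pairs $(\xi,\tau)$ such that:

- $\tau$ is a multiple of $\eta$ in $[0,\delta]$;
- each $\xi_i$ is either $+\infty$ or a multiple of $\eta$ in $[0,\tau+w]$;
- $\Phi_\xi(\tau)\le\delta$ and $\Phi_\xi(\tau+w)\ge2q$.

Since $\delta/\eta\le m$, there are at most $m+1$ choices for $\tau$ and at most $4^m$ choices for $(\tau-\xi)^+$. Each coordinate of $(\xi-\tau)^+$ has at most $6qe^q+2$ possible values. Hence $|\mathcal N|\le(64qe^q)^m\le e^{6qm}$.

*Concentration.* Fix $(\xi,\tau)\in\mathcal N$, and denote by $[v]$ the point of $[\tau,\tau+w]$ nearest to $v$. Let

$$X^Z=\max_{\beta\in\mathcal U}\sum_j\beta_j[Z_j(\xi)].$$

By (P2), $X^V$ and $X^W$ have the same expectation. McDiarmid's inequality [10] states that a function of $n$ independent variables, each of which can change it by at most $L$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nL^2)}$. Here $L=bw$, so

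$$|X^Z-\mathbb EX^Z|\le bn\delta w\tag{8}$$

except with probability $2e^{-2n\delta^2}$.

Let $k$ be the number of finite coordinates of $\xi$. We have $kw\ge\Phi_\xi(\tau+w)-\Phi_\xi(\tau)\ge1$. The independent variables $O_j=k(Z_j(\xi)-\tau-w)^+$ satisfy, for $s\ge0$,

$$\Pr(O_j>s)=e^{-\Phi_\xi(\tau+w)-s}\le\delta e^{-s}.$$

Hence $\mathbb Ee^{O_j/2}\le1+\delta$. By Markov's inequality, $\sum_jO_j\le4n\delta$ except with probability $e^{-n\delta}$, and then

$$\sum_j(Z_j(\xi)-\tau-w)^+\le4n\delta w.\tag{9}$$

With probability at least $1-8\rho$, both models therefore satisfy the conclusion of Proposition 2, together with (8) and (9) for all pairs of $\mathcal N$. We work on this event.

*Transfer.* Let $(\beta,u)$ be an optimal pair in model $Z$. Since $\min_iu_i=0$, we have $0<H_u(\delta)\le\delta$. Round $H_u(\delta)$ down to a multiple $\tau$ of $\eta$. Round $u$ up to multiples of $\eta$, replace the coordinates exceeding $\tau+w$ by $+\infty$, and call the result $\xi$. Then $\Phi_\xi(\tau)\le\Phi_u(\tau)\le\delta$. Since $w\ge5q\Lambda+2\eta$, Proposition 2 gives $\Phi_\xi(\tau+w)\ge2q$. Thus $(\xi,\tau)\in\mathcal N$.

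From $u\le\xi$, (9) and (8), we obtain

$$\sum_j\beta_jZ_j(u)\le X^Z+4bn\delta w\le X^{Z'}+6bn\delta w.$$

Let $\beta'$ attain $X^{Z'}$, and let $u'=(u-\tau)^+$. By (P2), the replacement of coordinates by $+\infty$ did not affect $[Z'_j]$. By (P1),

$$[Z'_j(\xi)]\le[Z'_j(u)]+\eta\le\tau+\min\{Z'_j(u'),w\}+\eta.$$

As $\eta\le\delta w$, it follows that

$$\sum_j\beta_jZ_j(u)\le\tau\sum_j\beta'_j+\sum_j\beta'_j\min\{Z'_j(u'),w\}+7bn\delta w.$$

On the other hand, $u'=u-\tau+(\tau-u)^+$, so every $y'\in\mathcal Y$ satisfies

$$y'\cdot u'\le y'\cdot u-\tau\sum_iy'_i+\ell\delta\le y'\cdot u-\tau\sum_j\beta'_j+\ell\delta.$$

Adding the last two inequalities gives (7), because $7bn\delta w+\ell\delta\le\Delta$. □

We can now state the main result.

**Theorem 1.** *Let $\mathcal U\subseteq[a,b]^n$ be any nonempty compact deterministic set. For independent exponential costs with mean one, with probability at least $1-8\rho$,*

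$$|R(y)-S(y)|\le\Delta\qquad\text{for all }y\in\mathcal Y.$$

*For independent costs uniform on $[0,1]$, with the same probability,*

$$\frac{S(y)-\Delta}{1+w}\le R(y)\le S(y)+\Delta\qquad\text{for all }y\in\mathcal Y.$$

**Proof.** For exponential costs, apply (7) with $y'=y$ in both directions.

Uniform costs can be written $\tilde\mu_{ij}=1-e^{-\mu_{ij}}$ with exponential $\mu_{ij}$. The upper bound follows from $\tilde\mu_{ij}\le\mu_{ij}$. Moreover, $\tilde\mu_{ij}\ge\mu_{ij}/(1+\mu_{ij})\ge\min\{\mu_{ij},w\}/(1+w)$, so

$$\min_i\Big(\frac{u'_i}{1+w}+\tilde\mu_{ij}\Big)\ge\frac{\min\{V_j(u'),w\}}{1+w}.$$

By weak duality, the value of $c(y',\beta')$ for the uniform costs is at least $1/(1+w)$ times the left side of (7) with $Z'=V$. Taking $y'=y$ gives the lower bound. □

**Remark 2.** When $n/m$ is large, take the largest $q$ with $288qe^{2q}\le n/m$. Then $\rho\le e^{-6qm}$ and

$$\Delta=O\Big(\frac ba\,\ell\,\sqrt{m/n}\,\ln^{3/2}(n/m)\Big).$$

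Some condition on $n/m$ is needed. For $n=m$ and unit supplies and demands, $S$ tends to 1, whereas the expectation of $R$ tends to $\pi^2/6$ [1].

## 4. Consequences for random instances

Throughout this section, we consider sequences of instances satisfying the following assumption.

**(A)** The numbers $a$, $b$ and $K$ are fixed, $n/m\to\infty$, and all supplies and capacities are at most $\ell=Kn/m$. The costs are independent. They are either exponential with mean one, or uniform on $[0,1]$, and in the latter case $m\to\infty$.

In the budgeted model we also require $\sum_iy_i\ge B$, as in [9]. All $o(\cdot)$ terms are in probability, uniformly in $y$ and $\Gamma$. "With high probability" means with probability tending to one.

Choose $q=\lceil\frac14\ln(n/m)\rceil$. In the uniform case, take the smaller of this number and $\lceil\ln m\rceil$, so that $w\to0$. In both cases $\Delta=o(n/m)$. Since $n\delta^2\ge e^{-2}\sqrt{nm}$, we have $(n+1)\rho\to0$, so Section 3 applies to all budgets simultaneously. By (4),

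$$\frac am\sum_jE_j\le S(y)\le\frac{b\ell}{an}\sum_jE_j.$$

Hence $S(y)=\Theta(n/m)$ with high probability, and

$$R(y)=S(y)+o(n/m)=(1+o(1))\,S(y).\tag{10}$$

Proposition 3 and the proof of Theorem 1 give more. For each optimal pair $(\beta,u)$ of the scalar model, the scenario $\beta'$ satisfies

$$c(y',\beta')\ge\sum_j\beta_jW_j(u)-y'\cdot u-o(n/m)\qquad\text{for all }y'\in\mathcal Y.\tag{11}$$

In the uniform case, the division by $1+w$ loses at most $wS(y')=o(n/m)$.

### 4.1. The recourse problem

We begin with equal supplies, the case tested in [9].

**Corollary 1.** *Under (A), if the supplies are equal and admissible, then for any deterministic uncertainty set*

$$R(y)=\max_{\beta\in\mathcal U}\sum_j\beta_j\min_i\mu_{ij}+o(n/m).$$

*In particular, $R(y,\Gamma)$ is within $o(n/m)$ of a concave function of $\Gamma$.*

**Proof.** Here $\psi_y(x)=x/m$, so $S(y)=\max_\beta\sum_j\beta_jE_j/m$. For exponential costs, apply (10) with $E_j=m\min_i\mu_{ij}$. Passing to the uniform costs $1-e^{-\mu_{ij}}$ changes the displayed maximum by at most $b\sum_j(E_j/m)^2$, which is $o(n/m)$ when $m\to\infty$. For $\mathcal U(\Gamma)$, the maximum is a constant plus the sum of the $\Gamma$ largest numbers $\hat\beta_j\min_i\mu_{ij}$, which is concave in $\Gamma$. □

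Thus, with equal supplies, the supply constraints have no first order effect on the worst cost. We now allow unequal supplies. Let $D=\sum_j\bar\beta_j$. We say that the *deviations are equal* if $\hat\beta_j=pD/n$ for all $j$, with $p>0$. The nominal demands may still differ. Define

$$F(y,\gamma)=\int_0^\infty\psi_y\big(De^{-s}+pD\min\{\gamma,e^{-s}\}\big)\,ds,\qquad0\le\gamma\le1.$$

**Corollary 2.** *Under (A), with equal deviations, $R(y,\Gamma)=F(y,\Gamma/n)+o(n/m)$.*

**Proof.** Let $N(s)=|\{j:E_j>s\}|$. Raising the demands of the $\Gamma$ customers with the largest $E_j$ maximizes $G_\beta(s)$ for all $s$ at once. This scenario is therefore optimal in (5) for every $y$, and gives

$$G(s)=\sum_{j:E_j>s}\bar\beta_j+\frac{pD}{n}\min\{\Gamma,N(s)\}.$$

Let $\bar G(s)$ be the argument of $\psi_y$ in $F(y,\Gamma/n)$. Bounding the mean absolute deviations of the sum and of $N(s)$ by their standard deviations, we get

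$$\mathbb E\max_\Gamma|G(s)-\bar G(s)|\le b\sqrt{ne^{-s}(1-e^{-s})}.$$

Also $\bar G(s)\le Be^{-s}$, so $\sum_iy_i-\bar G(s)\ge an(1-e^{-s})$. By (4),

$$\mathbb E\sup_{y,\Gamma}|S(y,\Gamma)-F(y,\Gamma/n)|\le\frac{b\ell}{a\sqrt n}\int_0^\infty\sqrt{\frac{e^{-s}}{1-e^{-s}}}\,ds=\frac{\pi b\ell}{a\sqrt n}.$$

We conclude with (10). □

We can now study the shape of the curve. For $\kappa,\theta\in(0,1)$ with $\kappa m$ an integer, let $y^{\kappa,\theta}$ give $\theta B/m$ to every source and divide the remaining $(1-\theta)B$ equally among $\kappa m$ of them. These supplies satisfy the bound of (A) with $K=b/\kappa$.

**Proposition 4.** *Let $\gamma_0\in(0,1]$. Let $m_+$ be the number of positive supplies, and let $k$ be the number of sources with $y_i\ge\psi_y(D(1+p\gamma_0))$. If*

$$\frac{k}{m_+}\ge\frac p{1+p},$$

*then $F(y,\cdot)$ is concave on $[0,\gamma_0]$. The constant is sharp: if $\kappa<p/(1+p)$ and $\theta<\gamma_0$, then $y^{\kappa,\theta}$ has $k/m_+=\kappa$, and $F(y^{\kappa,\theta},\cdot)$ is strictly convex on an interval ending at $\theta$.*

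**Proof.** For $h\ge0$, let

$$g_h(\gamma)=\int_0^\infty\big(e^{-s}+p\min\{\gamma,e^{-s}\}-h\big)^+ds.$$

This function is continuous on $[0,1]$. For $\gamma>0$, differentiation under the integral gives

$$g_h'(\gamma)=p\,\big(-\ln\max\{\gamma,\,h-p\gamma\}\big)^+,$$

which is locally Lipschitz. In particular $g_0''=-p/\gamma$. Moreover, $g_h''=p^2/(h-p\gamma)$ where $\gamma<h-p\gamma<1$, and $g_h''\le0$ almost everywhere else. Thus $g_h''\le p^2/\gamma$ almost everywhere, and both $g_0$ and $g_h+pg_0$ are concave.

On $[0,D(1+p\gamma_0)]$, the slope of $\psi_y$ increases from $1/m_+$ to $1/k$. On this interval we can write

$$\psi_y(x)=\frac x{m_+}+\sum_l\lambda_l(x-Dh_l)^+,\qquad\lambda_l\ge0,\qquad\sum_l\lambda_l=\frac1k-\frac1{m_+}.$$

Therefore, on $[0,\gamma_0]$,

$$\frac{F(y,\cdot)}D=\Big(\frac{1+p}{m_+}-\frac pk\Big)g_0+\sum_l\lambda_l\,(g_{h_l}+pg_0).$$

The hypothesis makes the first coefficient nonnegative, which proves concavity.

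For $y=y^{\kappa,\theta}$, we have $m\psi_y(x)=x+(1/\kappa-1)(x-\theta B)^+$. Since $\theta B<D(1+p\gamma_0)$, we get $k=\kappa m$. Furthermore,

$$F(y^{\kappa,\theta},\cdot)=\frac Dm\Big(g_0+\Big(\frac1\kappa-1\Big)g_{(1+p)\theta}\Big).\tag{12}$$

As $\gamma$ increases to $\theta$, the second derivative of the expression in parentheses tends to $\frac p\theta\big(p(1/\kappa-1)-1\big)$. This is positive when $\kappa<p/(1+p)$. □

For fixed $p$, $\kappa$ and $\theta$, the expression in parentheses in (12) does not depend on $n$ or $m$. By Corollary 2, in the second case of the proposition the true curve $R(y,\cdot)$ violates concavity by an amount of order $n/m$, with high probability.

Unequal supplies also affect the relaxation. Let $(u^*,v^*)$ be an optimal dual solution of the transportation problem with all demands at their maximum. The linear relaxation of [9] maximizes $-y\cdot u+\bar\beta\cdot v+\hat\beta\cdot\omega$ subject to

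$$v_j-u_i\le\mu_{ij},\quad\omega_j\le v_j,\quad\omega_j\le v_j^*z_j,\quad\sum_jz_j\le\Gamma,\quad z\in[0,1]^n,\quad u,v,\omega\ge0.$$

**Corollary 3.** *Fix $p>0$, $\gamma\in(0,1)$ and $L>1$. There exist $\kappa$ and $\theta$ with the following property. Under (A), with equal deviations, supplies $y=y^{\kappa,\theta}$ and $\Gamma/n\to\gamma$, the value of this relaxation exceeds $L\,R(y,\Gamma)$ with high probability.*

**Proof.** The point $(u,v,\omega,z)=\frac\Gamma n(u^*,v^*,v^*,\mathbf 1)$ is feasible and has value $\frac\Gamma nR(y,n)$. Choose $\theta<1$ such that $h=(1+p)\theta>1+p\gamma$. Then $g_h(\gamma)=0<g_h(1)$. By Corollary 2 and (12), the ratio of the relaxation to $R(y,\Gamma)$ is at least

$$\frac{\gamma\,(1/\kappa-1)\,g_h(1)}{g_0(\gamma)}-o(1).$$

It suffices to take for $1/\kappa$ a large enough integer. □

For unequal deviations, the scalar model can be solved by dynamic programming. Running times below count operations on real numbers.

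**Proposition 5.** *Assume (A) and integer deviations. Then $S(y,\Gamma)$ can be computed in polynomial time, as can a scenario $\beta'\in\mathcal U(\Gamma)$ with $c(y,\beta')=(1-o(1))R(y,\Gamma)$.*

**Proof.** Order the customers so that $E_1\ge\dots\ge E_n$, and put $E_{n+1}=0$. The integral in (5) equals

$$\sum_j(E_j-E_{j+1})\,\psi_y(\beta_1+\dots+\beta_j).$$

It is convex in $z$, so some binary $z$ is optimal. Its maximization is a longest path problem in an acyclic graph on the $O(bn^3)$ states $\big(j,\sum_{l\le j}z_l,\sum_{l\le j}\hat\beta_lz_l\big)$. The proof of Proposition 1 then gives optimal prices $u$. The scenario $\beta'$ of Proposition 3 maximizes a linear function over $\mathcal U(\Gamma)$, and is found by sorting. Its cost is given by (10) and (11). □

### 4.2. The location transportation problem

Since (10) is uniform in $y$, it also applies to the optimal supplies, which depend on the costs. This yields an approximation scheme for the whole problem.

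**Theorem 2.** *Assume (A) and integer deviations, with arbitrary $f,d\ge0$. For every fixed $\varepsilon>0$, there is a randomized polynomial time algorithm which does not read the transportation costs and returns a feasible solution whose robust cost is at most $(1+\varepsilon)T(\Gamma)$ with high probability.*

**Proof.** It suffices to obtain the ratio $1+O(\sqrt\varepsilon\ln(1/\varepsilon))$ for $\varepsilon<1/4$, with a constant depending on $a$, $b$ and $K$. The algorithm draws its own variables $E_j$.

Let $y^*$ be an optimal supply vector and $P^*$ its first stage cost. We try all the values $P=2^kn/m$, $k\ge0$, up to $2\big(n/m+\sum_i(f_i+d_iC_i)\big)$. One of them satisfies $P^*+n/m\le P\le2(P^*+n/m)$.

For a given $P$, allot to each source an integer multiple of $\varepsilon P/m$, with total at most $(1+\varepsilon)P$. At each source, buy the largest supply allowed by its allotment and its capacity. The *histogram* of a supply vector records how many coordinates fall in each of the intervals $[0,\varepsilon\ell),[\varepsilon\ell,2\varepsilon\ell),\dots$

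Process the sources in order. For each total allotment and each histogram, keep one partial vector of largest total supply. There are $m^{O(1/\varepsilon)}$ states. Among all final vectors with total supply at least $B$, over all values of $P$, return one which minimizes the first stage cost plus $S(y,\Gamma)$. By Proposition 5, this takes polynomial time.

Consider the right value of $P$. Rounding up the expenditure of $y^*$ at each source gives an allotment whose supplies dominate $y^*$. Let $y$ be the vector kept for the same final state. It has total supply at least $B$ and first stage cost at most $P^*+\varepsilon P$. After a permutation, which does not affect $\psi_y$, it satisfies $y_i\ge y_i^*-\varepsilon\ell$ for all $i$.

By (3), $\psi_y(x)\le\psi_{y^*}(x+\varepsilon Kn)$ whenever $x+\varepsilon Kn\le B$. With (4), this gives

$$\psi_y(x)-\psi_{y^*}(x)\le\ell\min\Big\{\frac xB,\ \frac{\varepsilon Kn}{B-x}\Big\}\qquad(0\le x\le B).$$

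Indeed, when $x+\varepsilon Kn>B$, the second term exceeds one and the bound follows from $\psi_y(x)\le\ell x/B$.

We apply this to $x=G_\beta(s)$. With $N(s)$ as in Corollary 2, every scenario satisfies $x\le bN(s)$ and $B-x\ge a(n-N(s))$. With high probability,

$$n-N(\sqrt\varepsilon)\ge n\sqrt\varepsilon/2\qquad\text{and}\qquad\sum_j\big(E_j-\ln(1/\varepsilon)\big)^+\le2\varepsilon n.$$

Splitting the integral (5) at $\sqrt\varepsilon$ and at $\ln(1/\varepsilon)$, we obtain

$$S(y,\Gamma)-S(y^*,\Gamma)\le\ell\Big(\sqrt\varepsilon+\frac{2K}a\sqrt\varepsilon\,\ln\frac1\varepsilon+\frac{2b}a\varepsilon\Big).$$

By (10), the returned solution costs at most

$$T(\Gamma)+\varepsilon P+O\big(\sqrt\varepsilon\ln(1/\varepsilon)\big)\frac nm+o(n/m).$$

Finally, $T(\Gamma)\ge P^*+(a-o(1))n/m$, so both $P$ and $n/m$ are $O(T(\Gamma))$. □

Our last result concerns the order of the two stages. Let $\mathcal F=\{y:0\le y\le C,\ \sum_iy_i\ge B\}$.

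**Theorem 3.** *Assume (A), equal deviations and no fixed costs. Then*

$$T(\Gamma)=\max_{\beta\in\mathcal U(\Gamma)}\ \min_{y\in\mathcal F}\ \{d\cdot y+c(y,\beta)\}+o(n/m).$$

**Proof.** The max–min value is at most $T(\Gamma)$. For the converse, let $\beta$ raise the demands of the $\Gamma$ customers with the largest $E_j$. As seen in Corollary 2, this scenario is optimal in (5) for all $y$. The function

$$\mathcal L(y,u)=d\cdot y+\sum_j\beta_jW_j(u)-y\cdot u$$

is affine in $y$. By (2), it is concave and piecewise linear in $u$. Its maximum over $u\ge0$ is the finite number $d\cdot y+S(y,\Gamma)$. By linear programming duality, it has a saddle point $(y^\circ,u^\circ)$ on $\mathcal F\times\mathbb R^m_+$.

Subtracting $\min_iu_i^\circ$ from all prices does not decrease $\mathcal L(y,u^\circ)$ for any $y\in\mathcal F$. We may thus assume that $(\beta,u^\circ)$ is an optimal pair for $y^\circ$. By (11) and (10), one scenario $\beta'$ satisfies, for all $y\in\mathcal F$,

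$$d\cdot y+c(y,\beta')\ge\mathcal L(y,u^\circ)-o(n/m)\ge d\cdot y^\circ+S(y^\circ,\Gamma)-o(n/m)\ge T(\Gamma)-o(n/m).\qquad\square$$

In this case, and for the same required total stock, learning the demands before filling the warehouses does not reduce the worst cost at the order $n/m$ of the transportation cost.

## 5. Conclusion

We have determined the asymptotic value of the recourse problem for independent exponential or uniform costs, under assumption (A). The cost matrix reduces to one number per customer, and the supplies enter only through the function $\psi_y$. This accounts for the concavity of the cost in the budget when supplies are equal. It also shows that concavity and a small relaxation gap can both fail on the same random costs when supplies differ, so that tests with equal supplies may miss an important part of the problem.

The constants of Theorem 1 are too large to give numerical predictions at the sizes tested in [9]. The limit for a bounded ratio $n/m$, where local congestion has a first order effect, remains to be found.
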